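# Distributed Output Regulation of Heterogeneous Uncertain Linear Agents over Intermittent Networks with Corrupted Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed output regulation problem of Kawamura, Cai and Kishida over a directed network that may stay disconnected for arbitrarily long periods. At every instant, an adversary may forge up to $f_i$ of the messages that agent $i$ receives from other agents. Links from the exosystem are trusted, and unforged messages are exact. We construct a continuous controller that recovers the matrix and the state of any linear exosystem in finite time. It achieves regulation under the usual local conditions, for all parameter uncertainty that preserves closed-loop stability. The network condition is that every nonempty set of agents has a member that, at arbitrarily late times, hears either the exosystem or $2f_i+1$ outside agents at once. For tracking from arbitrary initial times, this condition is also necessary. If the corrupted links are fixed and agents can tell their links apart, "at once" can be dropped. The design is independent of the network when the relevant link weights have divergent integrals; otherwise one scalar gain function depends on it.

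## I. INTRODUCTION

In distributed output regulation, a group of agents must track references and reject disturbances produced by an exosystem that only some of them can observe. For a single uncertain plant the solution is the internal model principle [2], [3]. For a network, the usual approach gives each agent a consensus-based copy of the exosystem's state [4] and, if necessary, of its matrix [5].

Kawamura, Cai and Kishida [1] combined these ideas. Their main theorem regulates heterogeneous, uncertain, possibly non-minimum-phase agents that do not initially know the exosystem. It requires that all messages be truthful, that every time window of some fixed length contain a spanning tree, and that the exosystem have purely imaginary eigenvalues.

Other work relaxes these requirements in part. Chen, Liu and Huang [6] admit a limited degree of exosystem instability over undirected, uniformly jointly connected networks. Cao et al. [7] obtain fixed-time regulation with a known exosystem matrix, when outages occupy a bounded fraction of the time. Without uniform connectivity, ordinary directed consensus can fail even for constant signals [8].

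Forged messages are usually handled by discarding extreme values [9]. On fixed graphs this gives resilient observers [10] and resilient output regulation [11]. On time-varying graphs with bounded connectivity windows, Usevitch and Panagou [12] track a constant reference under a strong $(2f+1)$-robustness condition, and Yuan and Ishii [13] give tight conditions for trimming algorithms with integrator agents. Closest to our setting, Mitra et al. [14] use the age of information to estimate the state of a known, possibly unstable, discrete-time system. Their result with adversaries assumes joint strong $(3f+1)$-robustness. In [10]–[14] the set of adversaries is fixed.

This paper removes the three requirements of [1] together. Its contributions are as follows.

1. Theorem 1 solves the problem when the corrupted links may change at every instant. It uses a $(2f_i+1)$-condition, with no bound on the disconnection periods and no restriction of the exosystem's spectrum to the imaginary axis.
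2. Theorem 2 treats fixed corrupted links, and hence Byzantine agents. Here the $(2f_i+1)$-condition is needed only for the graph of links that recur.
3. Theorem 3 shows that, for tracking problems, neither condition can be weakened by any distributed controller.

We keep the generator–compensator structure of [1], and our compensator is a small modification of theirs. The new element is the generator. Each agent maintains two balls. The first converges to the true value, but only asymptotically. The second can collapse in finite time, and it always contains one of finitely many candidate values, whatever the adversary does. The first ball eventually rules out every false candidate, and the second then collapses onto the true one.

Several ingredients are classical: confirmation by $f+1$ neighbors [15], moving link faults [16], set-valued fault-tolerant estimates [17], fractional-power feedback [18], and impossibility proofs by duplicating a network [19].

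Section II formulates the problem, and Section III describes the controller. Section IV gives the main result. Sections V and VI treat fixed corrupted links and necessity. Section VII gives an example, and Section VIII concludes.

## II. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\mathbb B(p,\delta)$ for the closed ball with center $p$ and radius $\delta\ge0$. Let $s_+=\max\{s,0\}$, and let $\mathbb C_+$ be the closed right half-plane. A matrix is *stable* if it has no eigenvalue in $\mathbb C_+$. Solutions are maximal Carathéodory solutions, and need not be unique.

### A. Agents and Exosystem

The agents $i\in\mathcal V=\{1,\dots,N\}$ and the exosystem (node $0$) obey
$$
\dot x_i=A_ix_i+B_iu_i+P_iw_0,\qquad z_i=C_ix_i+D_iu_i+Q_iw_0,\qquad \dot w_0=S_0w_0, \tag{1}
$$
with $x_i\in\mathbb R^{n_i}$, $z_i\in\mathbb R^{q_i}$ and $w_0\in\mathbb R^r$. Agent $i$ knows $r$ and nominal values $A_{i0},B_{i0},C_{i0},D_{i0}$, but not $S_0$ or $w_0$. As in [1], it forms an estimate $w_i$ of $w_0$ and has access to
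$$
e_i=C_ix_i+D_iu_i+Q_iw_i. \tag{2}
$$

### B. Communication Digraphs and Attacks

The link $(j,i)$ from node $j$ to agent $i$ has a locally integrable weight $a_{ij}(t)\ge0$, with $a_{ii}=0$. The link is *active* when $a_{ij}(t)>0$, and agent $i$ then obtains the weight and the message on it. The exosystem's message is $(S_0,w_0)$.

Agent $i$ knows an integer $f_i\ge0$. An *attack* consists of sets $\mathcal F_i(t)\subseteq\mathcal V$ with at most $f_i$ elements, and of arbitrary messages that replace the true ones on the *corrupted* links $(j,i)$, $j\in\mathcal F_i(t)$. We require only measurability in $t$. Links from the exosystem are not corrupted, and an agent with $f_i\ge1$ can recognize them.

For a set $J$ of nodes, put $a_{iJ}(t)=\min_{j\in J}a_{ij}(t)$.

**Definition 1.** A *quorum* of agent $i$ is either $\{0\}$ or a set of $f_i+1$ agents. A *support* of agent $i$ is either $\{0\}$ or a set of $2f_i+1$ agents. A set $J$ is *recurrent* for $i$ if $\int_t^\infty a_{iJ}>0$ for all $t$, and *persistent* if $\int_0^\infty a_{iJ}=\infty$. These terms apply to a link $(j,i)$ by taking $J=\{j\}$.

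At every instant, each quorum has an uncorrupted member, and each support contains a quorum with no corrupted member.

### C. Problem Statement

A *distributed controller* gives each agent a finite-dimensional differential equation, satisfying the Carathéodory conditions, that is driven by local measurements and by the active incoming links. The input $u_i$ and the outgoing message are continuous functions of time and local states. In the negative results we allow the controller to use all of $x_i$ and the labels of the senders.

**Problem 1.** Design a distributed controller such that, for every attack, every initial time $t_0\ge0$, and all initial states of the agents, controllers and exosystem, every solution exists on $[t_0,\infty)$ and satisfies $z_i(t)\to0$ for all $i\in\mathcal V$.

### D. Motivating Example

The generator of [1] is
$$
\dot S_i=\sum_j a_{ij}(S_j-S_i),\qquad \dot w_i=S_iw_i+\sum_j a_{ij}(w_j-w_i).
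$$
One forged link biases its limit. Discarding extreme values is not a sufficient repair, because asymptotic convergence of $S_i$ is too weak for intermittent networks.

To see this, let $N=1$, $S_0=Z:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $S_1(0)=2Z$, with no attack. After $k$ contacts of unit length and weight, $S_1=(1+e^{-k})Z$. Let the next disconnection last $\pi e^k$. Across it, $e^{-Zt}w_1(t)$ changes sign, while $e^{-Zt}w_0(t)$ is constant. So $|w_1-w_0|\ge|w_0|$ at one of its two ends, for every $k$.

We therefore seek a generator that becomes exact in finite time.

## III. STRUCTURE OF DISTRIBUTED CONTROLLER

**Assumption 1.** Every nonempty $\mathcal U\subseteq\mathcal V$ contains an agent that has a recurrent support disjoint from $\mathcal U$.

**Assumption 2.** Each pair $(A_{i0},B_{i0})$ is stabilizable, and each pair $(C_{i0},A_{i0})$ is detectable.

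**Assumption 3.** For each $i$ and each eigenvalue $\lambda\in\mathbb C_+$ of $S_0$,
$$
\operatorname{rank}\begin{bmatrix}A_{i0}-\lambda I&B_{i0}\\C_{i0}&D_{i0}\end{bmatrix}=n_i+q_i .
$$

We call a continuous function $\gamma:\mathbb R\to[1,\infty)$ *adequate* if Assumption 1 can be met using only supports with
$$
\int_0^\infty\gamma(t+c)\,a_{iJ}(t)\,dt=\infty\quad\text{for all }c\in\mathbb R. \tag{3}
$$
If Assumption 1 holds with persistent supports, then $\gamma\equiv1$ is adequate.

An adequate function always exists under Assumption 1. For each integer $n\ge1$, choose a bounded interval in $[2n,\infty)$ on which each of the finitely many recurrent weights $a_{iJ}$ has integral at least some $\mu_n>0$. Take $\gamma$ nondecreasing with $\gamma(n)\ge n/\mu_n$. The integral in (3) is then at least $n$ for every $n\ge|c|$.

### A. Distributed exosystem generator

Fix $\beta\in(0,1)$ and an adequate $\gamma$. Agent $i$ runs a clock $\dot c_i=1$ with an arbitrary initial value, and we put $b_{iJ}=\gamma(c_i)a_{iJ}$.

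The generator consists of two copies of a block that we call a *tracker*. A tracker in $\mathbb R^\ell$ has the state
$$
(y_i,\varepsilon_i,p_i,\delta_i)\in\mathbb R^\ell\times(0,\infty)\times\mathbb R^\ell\times[0,\infty).
$$
Agent $i$ converts the tracker state received from $j$, whether true or forged, by a matrix $T_{ij}$ specified below:
$$
(y_{ij},\varepsilon_{ij},p_{ij},\delta_{ij})=\big(T_{ij}y_j,\ \|T_{ij}\|\,|\varepsilon_j|,\ T_{ij}p_j,\ \|T_{ij}\|\,|\delta_j|\big). \tag{4}
$$
For a quorum $J$, let $y_{iJ}$ and $p_{iJ}$ be the averages of $y_{ij}$ and $p_{ij}$ over $j\in J$, and let
$$
\varepsilon_{iJ}=\max_{j\in J}\big(|y_{ij}-y_{iJ}|+\varepsilon_{ij}\big),\qquad
\delta_{iJ}=2\max_{j\in J}\big(|p_{ij}-p_{iJ}|+\delta_{ij}\big). \tag{5}
$$
Define the gains
$$
g_{iJ}=\frac{(1-\varepsilon_{iJ}/\varepsilon_i)_+}{1+|y_{iJ}-y_i|},\qquad
h_{iJ}=\frac{\big(\delta_i-\delta_{iJ}-|p_{iJ}-p_i|\big)_+^{\beta}}{\delta_i}
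\left(1-\frac{|p_{iJ}-y_i|+\delta_{iJ}}{\sqrt{\varepsilon_i}}\right)_+, \tag{6}
$$
with $h_{iJ}=0$ if $\delta_i\le0$. Summing over the quorums whose links are all active, the tracker is
$$
\begin{aligned}
\dot y_i&=\sum_J b_{iJ}g_{iJ}(y_{iJ}-y_i),\\
\dot\varepsilon_i&=\sum_J b_{iJ}g_{iJ}(\varepsilon_{iJ}-\varepsilon_i),\\
\dot p_i&=\sum_J b_{iJ}h_{iJ}(p_{iJ}-p_i),\\
\dot\delta_i&=\sum_J b_{iJ}h_{iJ}(\delta_{iJ}-\delta_i)+\big(2|p_i-y_i|-2\sqrt{\varepsilon_i}-\delta_i\big)_+ .
\end{aligned} \tag{7}
$$

The ball $\mathbb B(y_i,\varepsilon_i)$ moves toward any smaller ball offered by a quorum. The ball $\mathbb B(p_i,\delta_i)$ moves only toward balls that lie strictly inside both itself and $\mathbb B(y_i,\sqrt{\varepsilon_i})$. The last term in (7) reopens it when $p_i$ disagrees with $y_i$.

Each agent transmits its clock and the states of the following two trackers.

- The first works in $\mathbb R^{r\times r}\cong\mathbb R^{r^2}$, with $T_{ij}=I$. The exosystem's message is read as $(S_0,0,S_0,0)$. We denote this tracker's component $p_i$ by $S_i$.
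- The second works in $\mathbb R^r$. The exosystem's message is read as $(w_0,0,w_0,0)$, with clock value $c_0=0$. With $c_j$ the received clock value, we set
$$
T_{ij}=e^{S_i(c_j-c_i)},\qquad w_i=e^{S_ic_i}p_i . \tag{8}
$$

### B. Distributed dynamic compensator

For $S\in\mathbb R^{r\times r}$, let $G'(S)$ be the companion matrix of $\det(sI-S)$, with the coefficients in its last row. Put
$$
G_i(S)=I_{q_i}\otimes G'(S),\qquad H_i=I_{q_i}\otimes[0\ \cdots\ 0\ 1]^\top .
$$
Let $\Omega_i$ be the open set of those $S$ for which the pair
$$
\left(\begin{bmatrix}A_{i0}&0\\H_iC_{i0}&G_i(S)\end{bmatrix},\ \begin{bmatrix}B_{i0}\\H_iD_{i0}\end{bmatrix}\right) \tag{9}
$$
is stabilizable. On $\Omega_i$, choose a continuous stabilizing gain $K_i(S)$ for (9), such as the linear-quadratic gain with identity weights. Let $d_i(S)=\min\{1,\operatorname{dist}(S,\Omega_i^c)\}$, and choose $L_i$ so that $A_{i0}-L_iC_{i0}$ is stable. The compensator is
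$$
\begin{aligned}
\dot{\hat x}_i&=A_{i0}\hat x_i+B_{i0}u_i+L_i(e_i-C_{i0}\hat x_i-D_{i0}u_i),\\
\dot\eta_i&=G_i(S_i)\eta_i+H_ie_i,\\
u_i&=\min\{1,(c_id_i(S_i)-1)_+\}\,K_i(S_i)\begin{bmatrix}\hat x_i\\ \eta_i\end{bmatrix}.
\end{aligned} \tag{10}
$$
The scalar factor vanishes near every point $(c_i,S_i)$ with $S_i\notin\Omega_i$, and there we set $u_i=0$. Thus (10) is continuous, and the estimates need not be steered around transmission zeros.

Let $M_i$ be the state matrix of the true agent (1) in closed loop with (10), when $S_i=S_0$ and the scalar factor equals one.

**Lemma 1** (cf. [1, Lemma 1], [2]). *Under Assumptions 2 and 3, $S_0\in\Omega_i$. Moreover, $M_i$ is stable for all $(A_i,B_i,C_i,D_i)$ in a neighborhood of the nominal values.*

*Proof.* Suppose that the row vector $(v_1,v_2)$ is a left eigenvector of the first matrix in (9) at $S=S_0$, with eigenvalue $\lambda\in\mathbb C_+$, and that it annihilates the second matrix. The case $v_2=0$ contradicts Assumption 2. If $v_2\ne0$, then $\lambda$ is an eigenvalue of $S_0$, and $(v_1,v_2H_i)$ annihilates the matrix in Assumption 3. Hence $v_2H_i=0$, contradicting the controllability of $(G_i(S_0),H_i)$. So $S_0\in\Omega_i$.

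In the coordinates $(x_i,\eta_i,\hat x_i-x_i)$, the nominal $M_i$ is block triangular. Its diagonal blocks are the stabilized matrix of (9) and $A_{i0}-L_iC_{i0}$. Stability is an open property. ∎

## IV. MAIN RESULT

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that $\gamma$ is adequate, and that the true parameters make every $M_i$ stable; the matrices $P_i,Q_i$ are arbitrary. Then the generator (4)–(8) and the compensator (10) solve Problem 1. Along every solution there is a finite time after which*
$$
S_i(t)=S_0,\qquad w_i(t)=w_0(t)\qquad(i\in\mathcal V),
$$
*and every $z_i$ decays exponentially. If Assumption 1 holds with persistent supports, one may take $\gamma\equiv1$, and the design then uses no information about the network.*

**Remark 1.** Let all $f_i=0$. Quorums and supports are then single nodes, and the exosystem need not be recognized. Assumption 1 says that the recurrent links contain a spanning tree rooted at node $0$. This follows from the uniform spanning tree condition of [1], where a link counts if it is active for a positive length of time. The conditions of [1, Theorem 1] on the spectrum of $S_0$ and on imaginary transmission zeros are not needed.

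**Remark 2.** Stability of the limiting closed loop is also required in [1]. That paper builds its internal model from the minimal polynomial of $S_0$, whose roots are supplied to the network. If its coefficients are supplied here, they can be appended to the first tracker and used in (9) and (10). The limiting compensator is then that of [1], and tolerates the same uncertainty.

**Remark 3.** The theorem holds from every state of a forward invariant state space. The controller therefore recovers from finitely many resets of $w_0$, and from any bounded period in which the bounds $f_i$ are violated.

The proof uses four lemmas, which are proved in the Appendix.

**Lemma 2.** *For arbitrary measurable forged messages on any links, the generator has solutions. All of them exist on $[t_0,\infty)$ and keep $\varepsilon_i>0$ and $\delta_i\ge0$.*

The other three lemmas concern one network of trackers along a fixed solution. We say that it is *consistent from $t_1$* if there are a constant vector $\theta$ and constant invertible matrices $R_i$ such that, on all active uncorrupted links and for $t\ge t_1$,
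$$
T_{ij}=R_iR_j^{-1}\quad(j\in\mathcal V),\qquad
(y_{i0},\varepsilon_{i0},p_{i0},\delta_{i0})=(\theta_i,0,\theta_i,0),
$$
where $\theta_i:=R_i\theta$.

Given an ordered list of agents, a quorum of a listed agent $i$ is *clean* at time $t$ if it has no corrupted member and consists of node $0$ or of agents listed before $i$. Let $b_i^*(t)$ be the largest weight $b_{iJ}(t)$ of a clean quorum, or zero if there is none. The list is *admissible* if $\int_{t_0}^\infty b_i^*=\infty$ for every listed $i$.

**Lemma 3.** *If the trackers are consistent from $t_1$, there is $\kappa\ge1$ such that $|y_i-\theta_i|\le\kappa\varepsilon_i$ for all $i$ and $t\ge t_1$. Moreover, $\varepsilon_i\to0$ for each agent in an admissible list.*

The next lemma says that the adversary cannot create new candidate values.

**Lemma 4.** *Let the trackers be consistent from $t_1$, and put*
$$
\Theta=\{\theta\}\cup\{R_j^{-1}p_j(t_1):j\in\mathcal V\}.
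$$
*Then $\mathbb B(p_i(t),\delta_i(t))$ contains a point of $R_i\Theta$ for all $i$ and $t\ge t_1$.*

**Lemma 5.** *If the trackers are consistent from $t_1$, then each agent in an admissible list satisfies $(p_i,\delta_i)=(\theta_i,0)$ for all sufficiently large $t$.*

*Proof of Theorem 1.* The generator's solutions exist for all future time by Lemma 2. Along each of them, (1), (2) and (10) form a linear system with continuous coefficients and inputs. So the whole solution exists on $[t_0,\infty)$. Write $c_i(t)=t+o_i$.

Apply Assumption 1 repeatedly to the set of agents not yet listed. This lists all agents so that each agent $i$ has a support $J$ that satisfies (3) and consists of node $0$ or of earlier agents. At every instant, $J$ contains a clean quorum. Hence $b_i^*(t)\ge\gamma(t+o_i)a_{iJ}(t)$, and the list is admissible.

The first trackers are consistent from $t_0$, with $R_i=I$ and $\theta=S_0$. By Lemma 5, there is $t_1$ such that $S_i=S_0$ for all $i$ and $t\ge t_1$.

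By (8), the second trackers are then consistent from $t_1$, with
$$
R_i=e^{-S_0o_i},\qquad \theta=e^{-S_0t}w_0(t),
$$
where $\theta$ is constant. Lemma 5 gives $p_i=R_i\theta$ for large $t$, and so $w_i=e^{S_0(t+o_i)}R_i\theta=w_0$.

By Lemma 1, $d_i(S_0)>0$, so the scalar factor in (10) eventually equals one. From some time on, therefore, $e_i=z_i$ and $\zeta_i=(x_i,\hat x_i,\eta_i)$ satisfies
$$
\dot\zeta_i=M_i\zeta_i+W_iw_0
$$
for a constant matrix $W_i$.

Let $\chi(s)=\det(sI-S_0)$. By the Cayley–Hamilton theorem, $\chi(d/dt)w_0=0$. Hence $\chi(d/dt)\zeta_i$ solves $\dot v=M_iv$ and decays exponentially. By the companion structure, applying $\chi(d/dt)$ to the first entry of the $k$th block of $\eta_i$ gives the $k$th entry of $z_i$. Thus $z_i$ decays exponentially. ∎

## V. FIXED CORRUPTED LINKS

Suppose now that the unknown sets $\mathcal F_i$ are constant in time, and that each agent can tell its incoming links apart. Evidence received at different times can then be pooled.

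**Assumption 4.** Every nonempty $\mathcal U\subseteq\mathcal V$ contains an agent $i$ that has a recurrent link from node $0$, or $2f_i+1$ recurrent links from agents outside $\mathcal U$.

For a common value $f_i=f$, this is strong $(2f+1)$-robustness of the graph of recurrent links, with respect to the agents that hear the exosystem recurrently. In this section $\gamma$ is called adequate if Assumption 4 can be met using only links that satisfy (3). Such a function exists by the construction in Section III.

We modify both trackers as follows. For each link $(j,i)$ with $j\in\mathcal V$, agent $i$ runs an additional tracker, called a *relay*. Its only quorum is $\{j\}$, with weight $\gamma(c_i)a_{ij}$ and with the data (4) computed by agent $i$. The agent's own tracker listens to the exosystem as before. In place of the other agents it listens to its relays, with link weight one and conversion matrix $I$.

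**Theorem 2.** *For fixed corrupted links, Theorem 1 holds for the modified generator with Assumption 4 in place of Assumption 1. One may take $\gamma\equiv1$ if Assumption 4 holds with persistent links.*

*Proof.* Regard the relays as additional nodes with bound $f=0$. Lemma 2 applies to the enlarged network.

Fix a solution. For $j\in\mathcal F_i$, replace the relay of $(j,i)$ by a dummy tracker with no inputs, and regard the actual relay's output as a forged message from the dummy to agent $i$. Then agent $i$ has at most $f_i$ corrupted links, and no relay has any.

List the agents using Assumption 4. Immediately after agent $j$, insert the relays of all uncorrupted links $(j,i)$ that satisfy (3). Each agent $i$ now has either a link from node $0$ satisfying (3), or $f_i+1$ earlier uncorrupted relays. These relays form a clean quorum of weight $\gamma(c_i)\ge1$. So the list is admissible.

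Give each relay the matrix $R_i$ of its host. The first trackers are consistent from $t_0$, so Lemma 5 gives $S_i=S_0$ for all agents after a finite time. All conversions in the second trackers use these matrices $S_i$, so the second trackers are consistent from then on. The rest of the proof of Theorem 1 applies unchanged. ∎

**Remark 4.** Both theorems cover Byzantine agents, provided that each correct agent $i$ has at most $f_i$ of them as in-neighbors. Attach to each Byzantine agent a fictitious generator that follows the protocol, and count its links to correct agents as corrupted. The conclusions then hold for all correct agents.

## VI. NECESSITY

We consider tracking problems, with $P_i=0$. Otherwise an agent might learn $w_0$ through its own plant, without using the network.

**Theorem 3.** *Suppose that, for every $i$, $P_i=0$ and $Q_ie^{S_0t}$ does not tend to zero. If Assumption 1 fails, no distributed controller solves Problem 1, even one designed with knowledge of the network, the agents and $S_0$. For fixed corrupted links, the same holds if Assumption 4 fails.*

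*Proof.* Let $\mathcal U$ violate Assumption 1. There are finitely many supports, so there is $t_0$ with the following property. For almost all $t\ge t_0$, each $i\in\mathcal U$ has $a_{i0}(t)=0$ and at most $2f_i$ active in-neighbors outside $\mathcal U$. Let $\mathcal A_i(t)$ consist of the $f_i$ lowest-numbered of these neighbors, or all of them if there are fewer. Let $\mathcal A_i'(t)$ consist of the rest.

Fix $k\in\mathcal U$ and an exosystem trajectory $w$ such that $Q_kw(t)\not\to0$. Form a system with one copy of the agents in $\mathcal U$ and two copies of all other nodes. The first copy has $w_0=w$ and the second has $w_0=0$. Both receive the messages of $\mathcal U$. An agent $i\in\mathcal U$ receives from the first copy on the links from $\mathcal A_i(t)$, and from the second copy on those from $\mathcal A_i'(t)$.

Take a solution of this system from $t_0$. Deleting the second copy gives a trajectory of the original network with $w_0=w$, under an attack on the sets $\mathcal A_i'(t)$. Deleting the first gives a trajectory with $w_0=0$, under an attack on the sets $\mathcal A_i(t)$.

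If the controller solved Problem 1, neither trajectory could escape in finite time, and $z_k$ would tend to zero in both. But they share $x_k$ and $u_k$, so their outputs $z_k$ differ by $Q_kw$. This is a contradiction.

If Assumption 4 fails, choose $t_0$ after which the non-recurrent weights vanish almost everywhere. Split the recurrent outside links of each $i\in\mathcal U$ into two fixed sets of size at most $f_i$, and argue in the same way. ∎

The fractional power in (6) makes our controller non-Lipschitz. For a design that is independent of the network, some such feature is unavoidable, even without attacks.

**Proposition 1.** *Let $N=1$, $P_1=0$, $Q_1\ne0$ and $S_0=\omega Z$. Fix a controller, independent of $\omega$, with an open state space. Suppose that for $a_{10}=0$ and for $a_{10}=1$ the closed-loop vector field is continuous and locally Lipschitz in the state. Then for all but countably many $\omega>0$, there is a persistent weight with values in $\{0,1\}$ for which the controller does not solve Problem 1.*

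*Proof.* Let $w^\omega(t)=(\cos\omega t,-\sin\omega t)^\top$, and let $3\mu$ be the Frobenius norm of $Q_1$. For distinct $\omega,\omega'>0$, the mean square of $Q_1(w^\omega-w^{\omega'})$ is $9\mu^2$.

Consider pairs $(n,O)$, where $n\ge0$ is an integer and $O$ is an open ball of agent–controller states with rational center and radius. Call the pair *faithful to $\omega$* if every solution of the disconnected system that starts in $O$ at time $n$ exists and satisfies
$$
|C_1x_1+D_1u_1+Q_1w^\omega|\le\mu\quad\text{for all }t\ge n.
$$
The disconnected system does not depend on $\omega$, so a pair is faithful to at most one frequency. Exclude these countably many frequencies. Fix any other $\omega$, and suppose that the controller succeeds for all persistent weights with values in $\{0,1\}$.

We construct integers $0=n_0<n_1<\cdots$ and nested closed balls $Y_k$ of initial states at time $0$, starting from any $Y_0$ of positive radius. Given the weight on $[0,n_k)$, set it to one on $[n_k,n_k+1)$. By the Lipschitz property, the flow from time $0$ to time $n_k+1$ is continuous and injective, and hence open. So the image of the interior of $Y_k$ contains a rational ball $O$.

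The pair $(n_k+1,O)$ is not faithful to $\omega$. Hence, if the link now stays off, some interior point of $Y_k$ gives $|z_1(s_k)|>\mu$ at a time $s_k\ge n_k+1$. By continuity, so does every point of a closed ball $Y_{k+1}\subseteq Y_k$ of positive radius. Keep the link off until an integer $n_{k+1}>s_k$.

The resulting weight is persistent, but $z_1\not\to0$ from any point of $\bigcap_kY_k$. This is a contradiction. ∎

## VII. EXAMPLE

Take four agents that satisfy the local hypotheses of Theorems 1 and 3, with $f_4=1$. Let $t_k=k!$ for $k\ge3$. Agents $1,2,3$ hear the exosystem on the intervals $[t_k,t_k+1)$, and agent $4$ hears only these three agents. All active weights equal one. The disconnection periods are unbounded, so the connectivity condition of [1] fails.

1. If the three links into agent $4$ are active together on $[t_k+1,t_k+2)$, Theorem 1 gives regulation with $\gamma\equiv1$.
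2. If instead link $(j,4)$ is active only on $[t_k+j,t_k+j+1)$, Theorem 3 rules out regulation against a moving attack. Theorem 2 still gives regulation against one fixed corrupted link.
3. If one of the three links is deleted, regulation is impossible under either attack model.

## VIII. CONCLUSIONS

We have extended the main theorem of [1] to forged messages, unbounded disconnection periods and exosystems with unstable modes. For tracking problems, the network conditions are necessary and sufficient under both attack models.

The construction has costs. Agents process their links individually and sum over all active quorums, and each keeps an unbounded clock. The settling time depends on the initial state, the network and the attack, and we have not given a uniform bound on it. Noise and delays on uncorrupted links are not covered.

## APPENDIX

All differential relations hold almost everywhere. We use two elementary facts.

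- The maximum of finitely many locally absolutely continuous functions is locally absolutely continuous. Almost everywhere, its derivative equals that of any function attaining the maximum.
- If $\dot v=\sum_Jk_J(v_J-v)$ with $k_J\ge0$, then $\frac{d}{dt}|v|\le\sum_Jk_J(|v_J|-|v|)$ wherever $v\ne0$.

*Proof of Lemma 2.* If $h_{iJ}>0$, then $|p_{iJ}-p_i|\le\delta_i$ and $0\le\delta_{iJ}\le\delta_i$. Therefore $h_{iJ}(p_{iJ}-p_i)$ and $h_{iJ}(\delta_{iJ}-\delta_i)$ are bounded in norm by $(\delta_i)_+^\beta$. It follows that the right-hand side of (7) is continuous in the state, including at $\delta_i=0$. It is also measurable in $t$.

Let $b=\sum_Jb_{iJ}$, which is locally integrable. Whatever data are received,
$$
|\dot y_i|\le b,\qquad -b\,\varepsilon_i\le\dot\varepsilon_i\le0,\qquad |\dot p_i|\le b\,(\delta_i)_+^\beta,
$$
$$
|\dot\delta_i|\le b\,(\delta_i)_+^\beta+2|p_i-y_i|+|\delta_i|.
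$$
Carathéodory's theorem gives local solutions. These bounds exclude finite escape and keep $\varepsilon_i$ away from zero on bounded intervals. Finally, $\dot\delta_i\ge0$ when $\delta_i\le0$, so $\delta_i$ stays nonnegative. ∎

*Proof of Lemma 3.* Let $\rho=\max\{1,\max_i|y_i-\theta_i|/\varepsilon_i\}$. By (4) and consistency, $|y_{ij}-\theta_i|\le\rho\,\varepsilon_{ij}$ on every active uncorrupted link. An active quorum has such a member $j$. Since $\rho\ge1$,
$$
|y_{iJ}-\theta_i|\le|y_{iJ}-y_{ij}|+\rho\,\varepsilon_{ij}\le\rho\,\varepsilon_{iJ}. \tag{11}
$$
If $\rho>1$ is attained at $i$, then
$$
\frac d{dt}|y_i-\theta_i|\le\rho\sum_Jb_{iJ}g_{iJ}(\varepsilon_{iJ}-\varepsilon_i)=\rho\,\dot\varepsilon_i,
$$
so the ratio $|y_i-\theta_i|/\varepsilon_i$ has nonpositive derivative. Hence $\rho$ is nonincreasing, and we take $\kappa=\rho(t_1)$.

For the second claim, argue by induction along the list. An active clean quorum of agent $i$ satisfies
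$$
\varepsilon_{iJ}\le(2\kappa+1)\max_{j\in J}\varepsilon_{ij},
$$
which tends to zero by the induction hypothesis. Suppose that the nonincreasing function $\varepsilon_i$ has a positive limit. For large $t$, active clean quorums then satisfy $\varepsilon_{iJ}\le\varepsilon_i/2$ and, by (11), $|y_{iJ}-y_i|\le2\kappa\varepsilon_i(t_1)$. Every term of $\dot\varepsilon_i$ is nonpositive, so
$$
\dot\varepsilon_i\le-\frac{b_i^*\,\varepsilon_i}{4+8\kappa\varepsilon_i(t_1)} .
$$
Since $\int b_i^*=\infty$, this forces $\varepsilon_i\to0$, a contradiction. ∎

*Proof of Lemma 4.* Put $\mathcal X_i=R_i^{-1}\mathbb B(p_i,\delta_i)$ and $\mathcal X_0=\{\theta\}$. Let $\psi_i$ be the least distance between a point of $\mathcal X_i$ and a point of $\Theta$. For $i\in\mathcal V$, this is a Lipschitz function of $(p_i,\delta_i)$ that is nonincreasing in $\delta_i$. All $\psi_i$ vanish at $t_1$, and $\psi_0\equiv0$.

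Suppose that $b_{iJ}h_{iJ}>0$, and let $j\in J$ be uncorrupted. By (4)–(6),
$$
R_i\mathcal X_j\subseteq\mathbb B(p_{ij},\delta_{ij})\subseteq\mathbb B(p_{iJ},\delta_{iJ}/2)\subseteq\operatorname{int}\mathbb B(p_i,\delta_i). \tag{12}
$$
Thus $\mathcal X_j\subseteq\operatorname{int}\mathcal X_i$. If $\psi_i>0$, a point of $\mathcal X_j$ nearest to $\Theta$ can be moved closer to $\Theta$ within $\mathcal X_i$. Hence $\psi_j>\psi_i$.

Consequently, if $\max_j\psi_j$ is positive and attained at $i$, all the products $b_{iJ}h_{iJ}$ vanish. Then $\dot p_i=0$ and $\dot\delta_i\ge0$, so $\dot\psi_i\le0$. The maximum therefore remains zero. Since $\mathcal X_i$ is compact and $\Theta$ is finite, the two sets intersect. ∎

*Proof of Lemma 5.* Argue by induction along the list, and fix agent $i$. Put $\nu=|p_i-\theta_i|$. By the induction hypothesis, Lemma 3 and the finiteness of $\Theta$, there is $t_2\ge t_1$ after which:

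- all earlier agents satisfy $(p_j,\delta_j)=(\theta_j,0)$;
- $|y_i-\theta_i|\le\frac12\sqrt{\varepsilon_i}$;
- $\theta_i$ is the only point of $R_i\Theta$ in $\mathbb B(y_i,\sqrt{\varepsilon_i})$.

Let $t\ge t_2$ and $b_{iJ}h_{iJ}>0$. By Lemma 4 and (12), the ball $\mathbb B(p_{iJ},\delta_{iJ}/2)$ contains a point of $R_i\Theta$. By (6), this ball lies in $\mathbb B(y_i,\sqrt{\varepsilon_i})$, so that point is $\theta_i$. Hence
$$
b_{iJ}h_{iJ}>0\quad\Longrightarrow\quad 2|p_{iJ}-\theta_i|\le\delta_{iJ}<\delta_i\ \text{ and }\ \nu<\delta_i. \tag{13}
$$
The last term $X$ of $\dot\delta_i$ in (7) satisfies
$$
(2\nu-3\sqrt{\varepsilon_i}-\delta_i)_+\le X\le(2\nu-\delta_i)_+ . \tag{14}
$$

*Step 1: there are $t_3\ge t_2$ and $\alpha\in[\frac12,1)$ with $\nu(t_3)\le\alpha\delta_i(t_3)$.* Otherwise $\nu\ge\delta_i$ and $\nu>0$ for all $t\ge t_2$. By (13), every $b_{iJ}h_{iJ}$ then vanishes, so $\nu$ is constant. By (14), $\dot\delta_i\ge\nu-3\sqrt{\varepsilon_i}\ge\nu/2$ for large $t$. This contradicts $\delta_i\le\nu$.

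*Step 2: $\nu\le\alpha\delta_i$ for all $t\ge t_3$.* Wherever $\varphi=\nu-\alpha\delta_i$ is positive, (13) and $\alpha\ge\frac12$ give
$$
\dot\varphi\le\sum_Jb_{iJ}h_{iJ}\big(|p_{iJ}-\theta_i|-\alpha\delta_{iJ}-\varphi\big)-\alpha X\le0 .
$$
So $\varphi$ cannot become positive.

*Step 3: collapse.* Let $V=\max\{2\nu,\delta_i\}$, and consider $t\ge t_3$ with $V>0$. By Step 2, $\delta_i>0$. We have
$$
\dot V\le\sum_Jb_{iJ}h_{iJ}(\delta_{iJ}-V). \tag{15}
$$
If $V=2\nu$, this follows from (13). If $V=\delta_i$, it follows from (7), because then $X=0$ by (14). Every term of (15) is nonpositive, by (13).

An active clean quorum has $(p_{iJ},\delta_{iJ})=(\theta_i,0)$. For such a quorum, Step 2 and $\beta<1$ give
$$
h_{iJ}\ge\frac{(\delta_i-\nu)^\beta}{2\delta_i}\ge\tfrac12(1-\alpha)^\beta\delta_i^{\beta-1}\ge\tfrac12(1-\alpha)^\beta V^{\beta-1}.
$$
Keeping only the clean quorum of largest weight in (15), we obtain
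$$
\frac d{dt}V^{1-\beta}\le-\tfrac12(1-\beta)(1-\alpha)^\beta\,b_i^*\qquad\text{wherever }V>0 .
$$
Since $\int b_i^*=\infty$, the function $V$ reaches zero in finite time and remains there. Thus $(p_i,\delta_i)=(\theta_i,0)$ from then on. ∎
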